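# A Critical Temperature for Modality-Importance-Aware Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Fed-MIAC divides a rank budget among modalities by multiplying squared singular values by softmax-normalized importance scores. Its convergence bound contains a gap that need not vanish. We ask whether the importance weights themselves can create this gap, and find a sharp threshold. Let $\kappa$ be the ratio of the largest weight to the smallest, and let $\chi$ be the condition number of the objective. Suppose that clients share their weights and the gradient noise is additive and nondegenerate. If $(\sqrt\kappa-1)(\sqrt\chi-1)<2$, the gradient converges, without error feedback, to an explicit limit that is zero for symmetric noise. If the inequality is reversed, the method can fail on a quadratic with identical clients and Gaussian noise, for every choice of matrix shapes and every nontrivial rank budget. This determines a critical softmax temperature. When clients disagree about importance, no finite temperature is safe. Finally, we show that additive importance avoids both failures, and that it is the only form of spectral rank allocation under which two clients never average to an ascent direction.

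## 1 Introduction

In multimodal federated learning, a client must upload one update per modality over a limited link. Fed-MIAC (Anonymous, 2027) compresses these updates by truncated singular value decomposition (SVD). It converts Shapley scores $\phi_m$ into weights $\alpha_m\propto e^{\phi_m/\tau}$ and transmits the $\Lambda$ singular components with the largest values of $\alpha_m\sigma_j^2$.

The role of the temperature $\tau$ is not understood. Anonymous (2027, Theorem 5.1) bounds the average squared gradient after $R$ rounds by $O(R^{-1/2})$ plus a potential gap. That bound sees the weights only through the compression residuals, and its gap remains when the weights are equal. Yet the experiments in Appendix E.7 of that paper show a loss of accuracy at low temperature.

We therefore ask: **how cold can the softmax be before the weights prevent convergence?** One might expect no restriction, since the weights only select components and never rescale them. However, whenever the selection switches between modalities, the compressor exchanges components of unequal size. Curvature can turn these unequal exchanges into a drift away from the optimum. Our contributions are as follows:

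- We determine the critical temperature. With $\Delta\phi=\max_m\phi_m-\min_m\phi_m$, it is
$$\tau^\star=\frac{\Delta\phi}{2\log\frac{\sqrt\chi+1}{\sqrt\chi-1}}.$$
Above it, we identify the gap exactly (Theorem 5.1). Below it, the weights alone can cause a gap from every initialization (Theorem 5.2).
- For client-specific weights and symmetric noise, we bound the gap by $O(\tau^{-2})$ as $\tau\to\infty$, even for non-convex objectives. We show that this order is attained (Theorems 5.3 and 5.4).
- We characterize the allocation rules under which two clients never produce an ascent direction. They are exactly the additive rules (Proposition 4.1).

## 2 Related Works

**Greedy compression without memory:** General analyses of biased gradients give convergence to a neighborhood of a solution (Ajalloeian & Stich, 2020). Heterogeneous clients can make Top-1 diverge (Beznosikov et al., 2023) and local SVD projections stall (Liu, 2026). The closest positive result is due to He et al. (2025). They show that greedy low-rank projection can fail when the noise is confined to a subspace, and that it converges with exact gradients, growing batches, or isotropic noise. They also treat momentum and reused projectors, which we do not. Our positive results allow a fixed batch size and arbitrarily anisotropic noise with a Gaussian component. Our counterexamples are instances on which the unweighted method converges.

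**Compression with memory:** Error feedback repairs biased compression by storing residuals (Stich et al., 2018). Duric et al. (2026) give such guarantees for layer-wise adaptive compression, independently of the criterion used to allocate the budget. Moayedikia (2026) identifies the shift caused by Top-$k$ as the loss of memory tends to zero, and shows that it vanishes for symmetric noise. We study the memoryless regime in which Fed-MIAC operates.

**Tools:** Convex potentials for nearest-point maps go back to Asplund (1969). A convex function of the gradient serves as a Lyapunov function in dual space preconditioning (Maddison et al., 2021). Averaging a nonlinearity over symmetric noise is standard in nonlinear SGD (Jakovetić et al., 2023), and escape from unstable points is classical (Pemantle, 1990). The inequality $(\sqrt\kappa-1)(\sqrt\chi-1)<2$ is the known condition guaranteeing $AH+HA\succ0$ for positive definite matrices with these condition numbers (Strang, 1962; Nicholson, 1979). Our contribution is to show that it is the exact threshold for this discontinuous stochastic algorithm.

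## 3 Preliminaries and Problem Formulation

### 3.1 Preliminaries

**Rank allocation:** Models and updates are tuples $X=(X_1,\dots,X_M)$ with the Frobenius inner product. Here $M\ge2$, and $X_m\in\mathbb R^{d_m\times q_m}$ with $d_m\le q_m$ after transposition. Let $d=\sum_m d_m$ and fix a budget $1\le\Lambda<d$. An allocation is an integer vector $k$ with $0\le k_m\le d_m$ and $\sum_mk_m=\Lambda$.

A *rule* consists of positive weights $\alpha$ and a bonus function $b$. It chooses
$$k(X)\in\arg\max_k\Big\{\sum_m\alpha_m\sum_{j\le k_m}\sigma_j(X_m)^2+b(k)\Big\}.\tag{1}$$
The compressor $C(X)$ truncates block $m$ to rank $k_m(X)$. Fed-MIAC is the case $b=0$. We normalize $\min_m\alpha_m=1$ and write $\kappa=\max_m\alpha_m$, so softmax weights give $\kappa=e^{\Delta\phi/\tau}$.

**Federated training:** All clients participate, with aggregation weights $p_i>0$ summing to one. In round $r$, client $i$ takes $T$ local SGD steps of size $\eta$ from $w^r$. Let $X_i^r$ be the average of its $T$ stochastic gradients, and put $\gamma=\eta T$. The server sets
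$$w^{r+1}=w^r-\gamma Y_r,\qquad Y_r=\sum_ip_i\,C_i(X_i^r).\tag{2}$$
For $b=0$, homogeneity of $C_i$ makes this the Fed-MIAC update. Rules are chosen before the round begins, from a family with bounded weights and bonuses.

### 3.2 Problem Formulation

**Assumption 1 (Noise).** A stochastic gradient of client $i$ at $w$ equals $\nabla F(w)+\xi$, where $\xi$ is a fresh draw from a law $\nu_i$. Each $\nu_i$ has a finite fourth moment and is the convolution of some law with $\mathcal N(0,s^2I)$, where $s>0$.

This includes all nondegenerate Gaussian laws. The $\nu_i$ may have different means, so local objectives may differ by linear terms. Let $Z_i$ be the average of $T$ draws from $\nu_i$, and let $Z$ equal $Z_i$ with probability $p_i$. Call a law *symmetric* if it is invariant under negation. All updates have densities, so ties in (1) have probability zero.

**Assumption 2 (Curvature).** The Hessian of $F$ is Lipschitz, and $\mu I\preceq\nabla^2F\preceq LI$ with $\mu>0$. We write $\chi=L/\mu$.

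As in Anonymous (2027), we take $\eta=1/\sqrt R$ and study
$$\mathcal E_R=\frac1R\sum_{r<R}\mathbb E\|G_r\|^2,\qquad G_r=\nabla F(w^r).$$
Throughout, $R$ is sufficiently large. The positive constants $c,K$ may depend on the instance, but not on $r$ or $R$.

## 4 Proposed Method: Potentials and Additive Importance

**A potential for the compressor:** Let $AX=(\alpha_mX_m)_m$ and $\|X\|_A^2=\langle X,AX\rangle$. Consider operators $PX=(P_mX_m)_m$, where the $P_m$ are orthogonal projectors whose ranks form an allocation $k(P)$. Define
$$\Phi(X)=\tfrac12\max_P\big\{\|PX\|_A^2+b(k(P))\big\},$$
and let $P_X$ be a maximizer. By the Eckart–Young theorem, $C(X)=P_XX$. Using $P_X$ as a candidate at another point $X'$ gives
$$\Phi(X')\ge\Phi(X)+\langle AC(X),X'-X\rangle+\tfrac12\|P_X(X'-X)\|_A^2.\tag{3}$$
Thus $AC(X)$ is a subgradient of a convex function, whereas the server receives $C(X)$. This mismatch causes the threshold.

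**Additive importance:** To remove the mismatch, rank the components by
$$\sigma_j(X_m)^2+\beta\phi_m,\qquad\beta\ge0.\tag{4}$$
This is (1) with $\kappa=1$ and $b(k)=\beta\sum_m\phi_mk_m$. It uses the same SVDs, sorting step and rank budget as Fed-MIAC, and a large $\beta$ favors important modalities as strongly as desired.

The additive form is forced by a simple requirement. Call $X$ *generic* if the singular values within each block are positive and distinct.

**Proposition 4.1 (Importance must be additive).** *Let $k(X)$ be any allocation that depends only on the singular values of the blocks, and let $C$ be the resulting compressor. The following are equivalent.*

1. *$\langle X+X',\,C(X)+C(X')\rangle\ge0$ for all generic $X,X'$.*
2. *On generic inputs, $k$ satisfies (1) with $\alpha\equiv1$ and some bonus $b$ taking values in $\mathbb R\cup\{-\infty\}$, not identically $-\infty$.*

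**Remark 1. (Ascent with two clients)** Take two scalar modalities, $\Lambda=1$ and $\alpha=(9,1)$. Fed-MIAC compresses the gradients $(2,5)$ and $(-1,-4)$ to $(2,0)$ and $(0,-4)$. The true and compressed sums have inner product $-2$. The proof of the proposition, in Appendix E, treats rank allocation as an auction.

## 5 Theoretical Analysis

### 5.1 The Critical Temperature for Shared Importance

**Theorem 5.1 (Above the critical temperature).** *Let Assumptions 1 and 2 hold, and let all clients use one fixed rule with*
$$(\sqrt\kappa-1)(\sqrt\chi-1)<2.\tag{5}$$
*Then $\Psi(G)=\mathbb E\,\Phi(G+Z)$ has a unique minimizer $G^\circ$, and*
$$\mathbb E\|G_r-G^\circ\|^2\le K\big(e^{-c\gamma r}+\gamma\big).$$
*Consequently $\mathcal E_R\to\|G^\circ\|^2$. If $Z$ is symmetric, then $G^\circ=0$ and $\mathcal E_R\le K/\sqrt R$.*

*For symmetric $Z$, the shared rule may also be recomputed from the history at $S$ prescribed rounds, with weight ratio at most $\kappa$. In that case $\mathcal E_R\le K(1+S)/\sqrt R$.*

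**Remark 2. (The exact gap)** The limit $G^\circ$ depends on the noise and the rule, but not on $F$. Under symmetry the gap is zero, although the compression residuals do not vanish relative to the updates.

**Theorem 5.2 (Below the critical temperature).** *Fix any block shapes, budget $1\le\Lambda<d$, aggregation weights and $T$. Let all clients use $b=0$ and the same fixed $\alpha$, and let $\chi$ satisfy $(\sqrt\kappa-1)(\sqrt\chi-1)>2$. Then there exist a quadratic $F$ with condition number $\chi$, a centered nondegenerate Gaussian noise law common to all clients, and $c_0>0$ such that*
$$\liminf_{R\to\infty}\mathcal E_R\ge c_0\quad\text{for every }w^0.$$

**Remark 3. (The weights cause the failure)** On the same instance, equal weights and the additive rule (4) both give $\mathcal E_R=O(R^{-1/2})$, by Theorem 5.1. Fixed scores are also compatible with recomputing Shapley values in every round. The training loss does not constrain the utilities of proper coalitions, and the utility $u(\mathcal S)=u([M])-\sum_{m\notin\mathcal S}\phi_m$ has Shapley vector $\phi$.

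**Remark 4. (Size of the threshold)** For softmax weights, (5) is equivalent to $\tau>\tau^\star$. As $\chi\to\infty$, we have $\tau^\star\sim\Delta\phi\sqrt\chi/4$.

| Condition number $\chi$ | 4 | 9 | 25 | 100 |
|---|---|---|---|---|
| Critical weight ratio | 9 | 4 | 2.25 | 1.49 |
| $\tau^\star/\Delta\phi$ | 0.46 | 0.72 | 1.23 | 2.49 |

### 5.2 Client-Specific Importance

Fed-MIAC estimates importance locally, so we now let rules vary across clients and rounds. Put $\sigma_Z^2=\max_i\mathbb E\|Z_i\|^2$. Let $\omega>0$ satisfy, in every round,
$$\sum_ip_i\,\mathbb E\|P^{(i)}_{Z_i}U\|^2\ge\omega\|U\|^2\quad\text{for all }U,$$
where $P^{(i)}$ is the projector of client $i$'s current rule. Lemma A.1 shows that such an $\omega$ exists.

**Theorem 5.3 (Non-convex objectives).** *Let Assumption 1 hold with every $\nu_i$ symmetric, and let $F$ be $L$-smooth and bounded below. If all weight ratios are at most $\kappa\le1+\omega/4$, then*
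$$\mathcal E_R\le\frac K{\sqrt R}+\frac{32(\kappa-1)^2\sigma_Z^2}{\omega^2}.$$
*In particular, the additive rule (4) has no gap for any bounded, client-specific, time-varying scores.*

**Theorem 5.4 (No temperature is safe under disagreement).** *Let $\kappa>1$. Take two scalar modalities, $\Lambda=T=1$, $F(w)=\frac12\|w\|^2$, and two equally weighted clients with $b=0$ and weights $(\kappa,1)$ and $(1,\kappa)$. There are symmetric noise laws satisfying Assumption 1, with $\sigma_Z^2\le3$ and $\omega=1/4$, and an initialization such that*
$$\liminf_{R\to\infty}\mathcal E_R\ge\frac14\Big(\frac{\kappa-1}{\kappa+1}\Big)^2=\frac14\tanh^2\frac{\Delta\phi}{2\tau}.$$

**Remark 5. (Tightness)** As $\tau\to\infty$, both bounds have order $(\Delta\phi/\tau)^2$. Theorem 5.4 also shows that Theorem 5.1 needs shared weights even when $\chi=1$.

## 6 Conclusion

Under symmetric noise, shared multiplicative importance is safe above an explicit temperature and can fail below it. Client-specific multiplicative importance can fail at every temperature. Additive importance avoids both failures.

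The threshold is a worst-case statement, and we do not settle the boundary case $\tau=\tau^\star$. Our analysis assumes full participation, noise laws that do not depend on the model, and scores fixed before each round. The constants can be large for strongly anisotropic noise. We have not evaluated the additive rule empirically.

## A Basic Estimates

We write $\mathbb E_r$ for expectation given the history at the start of round $r$, and $\zeta$ for a standard Gaussian tuple. Constants are uniform over the family of rules.

The $\Lambda$ largest weighted squared singular values carry at least a fraction $\Lambda/d$ of $\|X\|_A^2$. Hence, with $\delta=\Lambda/(\kappa d)$,
$$\delta\|X\|^2-K\le\|C(X)\|^2=\langle X,C(X)\rangle\le\|X\|^2.\tag{6}$$

**Lemma A.1 (Smoothed potential).** *For a fixed rule, let $\Psi(G)=\mathbb E\,\Phi(G+Z)$ and $h(G)=\mathbb E\,C(G+Z)$. Both are smooth, and $\nabla\Psi=Ah$. The function $h$ and its first two derivatives are bounded by $K(1+\|G\|)$. Moreover,*
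$$\Psi(G+U)\ge\Psi(G)+\langle Ah(G),U\rangle+\tfrac12\mathbb E\|P_{G+Z}U\|^2,\tag{7}$$
*and $\mathbb E\|P_{G+Z}U\|^2\ge c\|U\|^2$ uniformly for $G$ in any bounded set. The same statements hold with $Z_i$ in place of $Z$.*

*Proof.* The variable $Z$ has an independent Gaussian summand. Differentiating its density and using (6) gives smoothness and the derivative bounds. Taking expectations in (3) gives (7), and hence $\nabla\Psi=Ah$.

Let $\|U\|=1$ and $\|X-tU\|\le1$. For a large constant $t$, (6) gives $t\|P_XU\|\ge\|C(X)\|-1\ge1$. The density of $Z$ is continuous and positive. Therefore $G+Z$ lies in this ball with probability bounded below, uniformly in $U$ and bounded $G$. ∎

**Lemma A.2 (One round).** *Let $F$ be $L$-smooth. Write $G=G_r$, $X_i^r=G+Z_i+D_i$ and $h_i(G)=\mathbb E\,C_i(G+Z_i)$. Then*
$$\mathbb E_r\|D_i\|^2\le K\gamma^2(1+\|G\|^2),\qquad\mathbb E_r\|Y_r\|^4\le K(1+\|G\|^4),$$
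$$\Big\|\mathbb E_rY_r-\sum_ip_ih_i(G)\Big\|\le K\gamma(1+\|G\|^2).\tag{8}$$
*Under Assumption 2, also $\sup_r\mathbb E\|G_r\|^4\le K$.*

*Proof.* Let $\Xi_i$ be the average norm of the client's $T$ noise vectors. The largest distance $\ell$ of its local iterates from $w^r$ satisfies $\ell\le\gamma(\|G\|+L\ell+\Xi_i)$. For $L\gamma\le1/2$, this gives
$$\|D_i\|\le L\ell\le2L\gamma(\|G\|+\Xi_i),$$
which proves the first two bounds.

The drift $D_i$ does not depend on the last noise vector. Integrating out the Gaussian part of that vector replaces $C_i$ by $x\mapsto\mathbb E\,C_i(x+s\zeta/T)$, whose derivative is bounded by $K(1+\|x\|)$. The mean value theorem now gives (8).

For the last claim, (6) and Young's inequality yield
$$\langle G,C(X)\rangle\ge\tfrac12\|C(X)\|^2-\tfrac12\|X-G\|^2\ge\tfrac\delta4\|G\|^2-\|X-G\|^2-K.$$
Thus $\mathbb E_r\langle G,Y_r\rangle\ge\frac\delta8\|G\|^2-K$ for small $\gamma$. Put $f=F-\min F$. Then $2\mu f\le\|\nabla F\|^2\le2Lf$ and $\|\nabla^2(f^2)\|\le Kf$. Writing $f_r=f(w^r)$, Taylor's theorem gives
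$$\mathbb E_rf_{r+1}^2\le f_r^2-2\gamma f_r(cf_r-K)+K\gamma^2(1+f_r^2)\le(1-c\gamma)f_r^2+K\gamma.$$
Iterating proves the claim. ∎

**Turning angles.** By the Kantorovich inequality, the largest angle between $x$ and $Hx$, for a positive definite $H$ with condition number $\chi$, is
$$\theta_\chi=\arccos\frac{2\sqrt\chi}{1+\chi}.$$
Since $\tan\theta_\chi=(\chi-1)/(2\sqrt\chi)$, the sign of $\theta_\kappa+\theta_\chi-\pi/2$ is the sign of
$$(\kappa-1)(\chi-1)-4\sqrt{\kappa\chi}=\big[(\sqrt\kappa-1)(\sqrt\chi-1)-2\big]\big[(\sqrt\kappa+1)(\sqrt\chi+1)-2\big].\tag{9}$$
The second factor is always positive.

## B Proof of Theorem 5.1

By (6), $\Psi(G)\ge c\|G\|^2-K$. So $\Psi$ has a minimizer $G^\circ$, bounded uniformly over the rules. Put $V=\Psi-\Psi(G^\circ)$. Applying Lemma A.1 at $G^\circ$, and then convexity, gives
$$c\|G-G^\circ\|^2\le V(G)\le\langle Ah(G),G-G^\circ\rangle.$$
Hence $G^\circ$ is unique and $V(G)\le K\|h(G)\|^2$.

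Let $H=\nabla^2F(w^r)$ and $h=h(G_r)$. The angle between $Ah$ and $Hh$ is at most $\theta_\kappa+\theta_\chi$, which is less than $\pi/2$ by (5) and (9). Therefore
$$\langle Ah,Hh\rangle\ge\mu\cos(\theta_\kappa+\theta_\chi)\|h\|^2\ge cV(G_r).$$

The Hessian is Lipschitz, so $G_{r+1}-G_r=-\gamma HY_r+O(\gamma^2\|Y_r\|^2)$. We also have $\|G_{r+1}-G_r\|\le L\gamma\|Y_r\|$. Because the rule is shared, $\sum_ip_ih_i=h$. Taylor's theorem and Lemmas A.1 and A.2 give
$$\mathbb E_rV(G_{r+1})\le V(G_r)-\gamma\langle Ah,Hh\rangle+K\gamma^2(1+\|G_r\|^3).$$
Using the fourth-moment bound,
$$\mathbb EV(G_{r+1})\le(1-c\gamma)\,\mathbb EV(G_r)+K\gamma^2.$$
Iterating proves the stated bound, and averaging it with $\gamma=T/\sqrt R$ proves the claims about $\mathcal E_R$. For symmetric $Z$, the function $\Psi$ is even, so $G^\circ=0$.

If the rule is recomputed, apply the recursion on each of the $S+1$ intervals. Each interval starts with $\mathbb EV\le K$, by Lemma A.2. Hence $\sum_{r<R}\mathbb E\|G_r\|^2\le K(S+1)/\gamma+KR\gamma$. ∎

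## C Proof of Theorem 5.2

We concentrate the noise near a tie for the last unit of rank. This makes the optimum repelling within a plane.

### C.1 Construction

Relabel the blocks so that $\alpha_1=\kappa$ and $\alpha_2=1$. Let $e_1,e_2$ be the matrix units at position $(1,1)$ of these two blocks, and let $\Pi$ be their span. A superscript $\parallel$ denotes projection onto $\Pi$. Since $\Lambda<d$, we can choose $\Lambda-1$ further diagonal matrix units $e_3,\dots,e_{\Lambda+1}$. Put
$$z=\frac{e_1}{\sqrt\kappa}+e_2,\qquad u=\frac{e_1}{\sqrt\kappa}-e_2,\qquad v=Au=\sqrt\kappa\,e_1-e_2.$$

The angle between $u$ and $v$ is exactly $\theta_\kappa$. Choose a symmetric $H$ on $\Pi$, with eigenvalues $1$ and $\chi$, that turns $u$ through the angle $\theta_\chi$ away from $v$. By (9),
$$\langle v,Hu\rangle<0.\tag{10}$$
Extend $H$ by the identity on $\Pi^\perp$, and let $F(w)=\frac12\langle w,Hw\rangle$.

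For independent standard Gaussians $\rho,\rho_j,\zeta$ and constants $B,\varepsilon>0$, define
$$Z=\rho z+B\sum_{j=3}^{\Lambda+1}\rho_je_j+\varepsilon\zeta.$$
Give every client the noise law of $\sqrt T Z$. The averaged noise then has the law of $Z$, and $h(0)=0$.

Let $\Gamma$ be the group generated by sign changes of rows and columns, excluding the first rows and first columns of blocks 1 and 2. Its fixed space is $\Pi$. It preserves the law of $Z$ and commutes with $C$ almost everywhere, so it commutes with $h$. In particular, $h(\Pi)\subseteq\Pi$.

For $y\in\Pi$, the function $x\mapsto h(y+x)^\parallel$ on $\Pi^\perp$ is $\Gamma$-invariant, so its derivative at zero vanishes. Together with the growth bounds of Lemma A.1, this gives
$$\|h(y+x)^\parallel-h(y)\|\le K\|x\|^2\qquad(\|y\|\le1,\ x\in\Pi^\perp).\tag{11}$$

### C.2 The Optimum Repels Within $\Pi$

Let $J$ be the derivative of $h|_\Pi$ at zero. Differentiating the Gaussian density gives
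$$\varepsilon J=\mathbb E\big[C(Z)^\parallel(\zeta^\parallel)^\top\big].$$
The $(1,1)$ entry of a compressed block is bounded by the norm of that block's first column before compression. Hence $\|C(Z)^\parallel\|\le2(|\rho|+\varepsilon\|\zeta\|)$, uniformly in $B$.

Consider the event that $\rho\ne0$ and $B|\rho_j|>|\rho|$ for all $j\ge3$. Its probability tends to one as $B\to\infty$. On this event, for small $\varepsilon$, the components near $e_3,\dots,e_{\Lambda+1}$ are retained, and those near $e_1,e_2$ compete for the last place. Their singular values are simple within their blocks. By first-order perturbation, their weighted values $\sqrt{\alpha_m}\,\sigma$ are
$$|\rho|+\varepsilon\operatorname{sgn}(\rho)\sqrt{\alpha_m}\langle e_m,\zeta\rangle+O(\varepsilon^2),\qquad m=1,2.$$
In the limit, the first wins exactly when $\rho\langle v,\zeta\rangle>0$. So, almost surely on this event,
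$$C(Z)^\parallel\longrightarrow\tfrac12\rho z+\tfrac12|\rho|\operatorname{sgn}\langle v,\zeta\rangle\,u\qquad(\varepsilon\to0).$$
We have $\mathbb E|\rho|=\sqrt{2/\pi}$ and $\mathbb E[\operatorname{sgn}\langle v,\zeta\rangle\,\zeta^\parallel]=\sqrt{2/\pi}\,v/\|v\|$. Dominated convergence therefore yields
$$\lim_{B\to\infty}\limsup_{\varepsilon\to0}\Big\|\varepsilon J-\frac{uv^\top}{\pi\|v\|}\Big\|=0.$$
By (10), we can fix $B$ and $\varepsilon$ so that $\operatorname{tr}(HJ)<0$ on $\Pi$.

By Lemma A.1, $AJ=\nabla^2\Psi(0)|_\Pi$ is positive definite, so $\det(HJ)>0$. Both eigenvalues of the $2\times2$ matrix $-HJ$ thus have positive real part. By Lyapunov's theorem, there is an inner product $[\cdot,\cdot]$ on $\Pi$ for which $-[y,HJy]$ is positive definite. Write $Q(y)=[y,y]$. For some $\lambda>0$ and $\delta_0\in(0,1]$,
$$-[y,Hh(y)]\ge\lambda Q(y)\qquad(y\in\Pi,\ \|y\|\le\delta_0).\tag{12}$$

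### C.3 The Other Directions Are Small

Write $G_r=y_r+x_r$ with $y_r\in\Pi$ and $x_r\in\Pi^\perp$. By convexity, Lemma A.1 and $Ah(y_r)\in\Pi$,
$$\langle x_r,Ah(G_r)\rangle\ge\Psi(G_r)-\Psi(y_r)\ge c\,n_r,\qquad n_r:=\|x_r\|^2\,\mathbf 1\{\|y_r\|\le1\}.$$
Since $H$ is the identity on $\Pi^\perp$, Lemma A.2 gives
$$\mathbb E_r\|x_{r+1}\|_A^2\le\|x_r\|_A^2-2c\gamma n_r+K\gamma^2(1+\|G_r\|^3).$$
Summing, and using $\gamma^2R=T^2$, we obtain
$$\frac1R\sum_{r<R}\mathbb E\,n_r\le K\gamma.\tag{13}$$

### C.4 A Logarithmic Potential

Write $y_{r+1}=y_r+\gamma U$ with $U=-HY_r^\parallel$, and put $m_r=\mathbb E_rQ(U)$. When $\|y_r\|\le1$,
$$c_1(1-\|x_r\|^2)\le m_r\le K_1(1+\|x_r\|^2).\tag{14}$$
The upper bound follows from Lemma A.2. For the lower bound we may assume $\|G_r\|\le2$. Condition on everything except the Gaussian part of client 1's last noise vector, so that $X_1^r=X'+s\zeta/T$ with $X'$ fixed. The total variance of $C(X'+s\zeta/T)^\parallel$ is continuous in $X'$. It is positive because $C^\parallel$ is not almost everywhere constant. Since $\|X'\|\le K$ with probability at least $1/2$, the lower bound follows.

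Set $a=2K_1/\lambda$, $q(y)=Q(y)+a\gamma$ and $W_r=\log q(y_r)$. We have $\|y\|/q\le K\gamma^{-1/2}$, and the third derivatives of $\log q$ are bounded by $K\gamma^{-3/2}$. Taylor's theorem at $y=y_r$ and Cauchy–Schwarz give
$$W_{r+1}-W_r\ge\frac{2\gamma[y,U]+\gamma^2Q(U)}q-\frac{2\gamma^2Q(y)Q(U)}{q^2}-K\gamma^{3/2}\|U\|^3.$$
Using (8) and $q\ge a\gamma$,
$$\frac{\mathbb E_rW_{r+1}-W_r}\gamma\ge I_r-K\sqrt\gamma\,(1+\|G_r\|^3),$$
where
$$I_r=\frac{-2[y,Hh(G_r)^\parallel]+\gamma m_r-2Q(y)m_r/a}{q}.$$

Let $c_2=\min(\lambda,c_1/a)$. If $\|y\|\le\delta_0$, then (11), (12) and (14) give
$$I_r\ge\frac{\lambda Q(y)+c_1\gamma}q-K\gamma^{-1/2}n_r\ge c_2-K\gamma^{-1/2}n_r.$$
If $\|y\|>\delta_0$, then $q$ and $\|G_r\|$ are bounded below, so
$$I_r\ge-K(1+\|G_r\|^2)\ge c_2-K_2\|G_r\|^2.$$
Neither $c_2$ nor $K_2$ depends on $w^0$. Summing over rounds and using (13) and Lemma A.2,
$$\frac{\mathbb EW_R-W_0}{\gamma R}\ge c_2-K_2\,\mathcal E_R-K\sqrt\gamma.$$
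The left side is at most $(K+\log(1/\gamma))/(\gamma R)$, which tends to zero. Hence $\liminf\mathcal E_R\ge c_2/K_2$. ∎

## D Proofs for Client-Specific Importance

### D.1 Proof of Theorem 5.3

Fix a round and a client. Write $X=X_i^r$ and $G=G_r$, and let $A,C,\Phi$ refer to this client's rule. By (3),
$$\langle AC(X),G\rangle\ge\Phi(X)-\Phi(X-G).$$
The definition of $\Phi$ gives $|\Phi(X'+D)-\Phi(X')|\le\kappa(\|X'\|+\|D\|)\|D\|$. By Lemma A.2, removing $D_i$ from both arguments therefore costs at most $K\gamma(1+\|G\|^2)$ in expectation. Symmetry gives $h_i(0)=0$, so (7) yields
$$\mathbb E_r\langle AC(X),G\rangle\ge\tfrac12\mathbb E_r\|P^{(i)}_{Z_i}G\|^2-K\gamma(1+\|G\|^2).$$

Now use $\|A-I\|\le\kappa-1\le\omega/4$ and $\mathbb E_r\|C(X)\|\le\|G\|+\sigma_Z+K\gamma(1+\|G\|)$. Averaging over clients,
$$\mathbb E_r\langle Y_r,G\rangle\ge\tfrac\omega4\|G\|^2-(\kappa-1)\sigma_Z\|G\|-K\gamma(1+\|G\|^2).$$
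By Young's inequality, $(\kappa-1)\sigma_Z\|G\|\le\frac\omega8\|G\|^2+2(\kappa-1)^2\sigma_Z^2/\omega$. For small $\gamma$, smoothness then gives
$$\mathbb E_rF(w^{r+1})\le F(w^r)-\frac{\gamma\omega}{16}\|G_r\|^2+\frac{2\gamma(\kappa-1)^2\sigma_Z^2}\omega+K\gamma^2.$$
Summing over rounds completes the proof. ∎

### D.2 Proof of Theorem 5.4

Let
$$g=\frac{\kappa-1}{2(\kappa+1)},\qquad z_1=(1-g,1+g),\qquad z_2=(1+g,1-g).$$
Client $i$ has noise $\pm z_i+\varepsilon\zeta$ with a fair sign, so $\sigma_Z^2\le3$ for small $\varepsilon$. The inequality $\sqrt\kappa(1-g)>1+g$ is equivalent to $(\sqrt\kappa-1)^3>0$. Thus client $i$ strictly selects coordinate $i$ at $\pm z_i$, and $\omega=1/4$ is valid for small $\varepsilon$.

At $w^*=(g,g)$ and $\varepsilon=0$, client 1 sees $(1,1+2g)$ or $(2g-1,-1)$. Since $1+2g<\sqrt\kappa$ and $\sqrt\kappa(1-2g)<1$, it strictly selects the first coordinate in the first case and the second in the second. Client 2 is the mirror image. Averaging the four outputs shows that the mean update near $w^*$ is $\frac12(w-w^*)$.

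By Gaussian tail bounds, $\bar h=\frac12(h_1+h_2)$ converges to this affine map in $C^1$ near $w^*$ as $\varepsilon\to0$. Fix a small $\varepsilon$. Then $\bar h$ has a zero $\bar w$ near $w^*$, and on some ball around $\bar w$,
$$\langle w-\bar w,\bar h(w)\rangle\ge\tfrac14\|w-\bar w\|^2,\qquad\|w\|^2\ge g^2.$$

Start at $\bar w$ and put $\ell_r=\|w^r-\bar w\|$. Since $T=1$, we have $\mathbb E_rY_r=\bar h(w^r)$. While $w^r$ is in the ball,
$$\mathbb E_r\ell_{r+1}^4\le(1-\gamma)\ell_r^4+K\gamma^2\ell_r^2+K\gamma^4\le\ell_r^4+K\gamma^3.$$
Stop the process at its first exit. By Markov's inequality, it exits within $R$ rounds with probability at most $KR\gamma^3\to0$. Hence $\liminf\mathcal E_R\ge g^2$. ∎

## E Proof of Proposition 4.1

Suppose statement 2 holds. Then (3) holds with $A=I$. Adding it to the same inequality with the two points exchanged gives $\langle X-X',C(X)-C(X')\rangle\ge0$. Since $C$ is odd on generic inputs, statement 1 follows.

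For the converse we use the theorem of Saks & Yu (2005), in the finite-valued form of Ashlagi et al. (2010):

> Let $\iota$ be a finite-valued map from a convex subset of $\mathbb R^d$ to the probability simplex, with $\langle t-t',\iota(t)-\iota(t')\rangle\ge0$ for all $t,t'$. Then there is a real function $\pi$ such that $\langle t,\iota(t)\rangle-\pi(t)\ge\langle t,\iota(t')\rangle-\pi(t')$ for all $t,t'$.

The vectors $t$ of squared singular values of generic inputs, ordered within blocks, form an open convex cone. Let $\iota(t)\in\{0,1\}^d$ indicate the retained components, and abbreviate $\iota=\iota(t)$ and $\iota'=\iota(t')$. Apply statement 1 to the diagonal tuples with entries $\sqrt t$ and $-\sqrt{t'}$. This gives
$$0\le\langle t-t',\iota-\iota'\rangle+\sum_j(\iota_j+\iota_j')\Big(\sqrt{t_j}-\sqrt{t_j'}\Big)^2.\tag{15}$$

Fix $t,t'$ and put $f(\ell)=\langle t'-t,\,\iota(t+\ell(t'-t))\rangle$ for $\ell\in[0,1]$. The square root is Lipschitz on this segment. Applying (15) to two points of the segment therefore gives
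$$f(\ell')-f(\ell)\ge-K(\ell'-\ell)\qquad(\ell<\ell').$$
Since $f$ takes finitely many values, it cannot decrease over sufficiently short intervals, so it is nondecreasing. The inequality $f(1)\ge f(0)$ is exactly the hypothesis of the quoted theorem.

Apply that theorem to $\iota/\Lambda$ and rescale $\pi$. Exchanging $t$ and $t'$ in its conclusion shows that $\pi(t)$ depends only on the allocation chosen at $t$. Set $b=-\pi$ on the allocations that occur and $b=-\infty$ on the others. This is statement 2. ∎
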